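\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\too}{\rightrightarrows}
\newcommand{\dist}{{\rm dist}}
\newcommand{\defect}{{\rm def}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Conservative and semismooth derivatives separate under partial minimization with smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the semialgebraic setting, a generalized derivative is conservative exactly when it is semismooth. We measure how much of this equivalence remains for value functions $f(x)=\min_{y\in[0,1]^d}h(G(x,y))$ on $\R^n$, where $h$ is semialgebraic and locally Lipschitz but $G$ is only $C^k$, with $k\ge d$. The derivative given by the envelope formula is still conservative. It is semismooth outside a set of Hausdorff dimension at most $n-1+d/k$. More generally, it is semismooth along a subspace of codimension less than $j$ outside a set of dimension at most $n-j+jd/k$. A single example attains all $n$ bounds, and no other conservative field for that example does better. Moreover, already for $n=2$, $d=1$ and a fixed $h$, the $C^\infty$ data for which the Clarke subdifferential of $f$ is semismooth form a set that is neither Borel nor a projection of a Borel set.
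\end{abstract}

\section{Introduction}
A generalized gradient $J$ of a Lipschitz function $f$ helps an algorithm only if it is tied to the values of $f$. Two such ties are in common use.

\paragraph{Conservativity.}
The first is a chain rule. Along each absolutely continuous curve $\gamma$, one asks that
$$\tfrac{d}{dt}f(\gamma(t))=\ip{\zeta}{\dot\gamma(t)}\qquad\text{for all }\zeta\in J(\gamma(t))$$
at almost every time $t$. This property supports the convergence theory of subgradient methods and of automatic differentiation \cite{BP,DDKL}.

\paragraph{Semismoothness.}
The second is an expansion in which the gradient is taken at the moving point. At each $x$, one asks that
$$\sup_{\zeta\in J(x')}|f(x')-f(x)-\ip{\zeta}{x'-x}|=o(\|x'-x\|)\qquad\text{as }x'\to x.$$
This property goes back to Mifflin \cite{Mif} and is the basis of nonsmooth Newton methods \cite{QS}.

\bigskip

Davis and Drusvyatskiy \cite{DD}, building on \cite{BDL,BP,LT}, proved that the two properties coincide when $f$ and $J$ are semialgebraic or, more generally, definable in an o-minimal structure. Both then amount to $J$ giving the true derivative on the tangent spaces of a finite partition into manifolds. Without tameness, semismooth fields remain conservative, as Bolte, Le and Pauwels showed \cite{BLP}. The converse fails, by examples in \cite{BLP} and in the recent work of Traor\'e \cite{Tra}. These examples leave open how large the gap can be for functions that come from optimization problems with smooth data.

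We settle this question for the value functions
\begin{equation}\label{eqn:value}
f(x)=\min_{y\in[0,1]^d}h(G(x,y)),\qquad x\in\R^n,
\end{equation}
where $h$ is semialgebraic and $G$ is $C^k$. The model covers finite minimax problems, exact penalty formulations and the distance to a smoothly parametrized set. It is also only one step away from the reach of \cite{DD}, because semismoothness holds if $G$ is polynomial, if $h$ is $C^1$, or if there is no minimization. The natural generalized gradient of $f$ is the \emph{envelope field} $J$, which collects the $x$-gradients of the Lagrangian at all minimizers and multipliers.

\begin{theorem}[Informal]
Let $h$ be semialgebraic and locally Lipschitz, and let $G$ be $C^k$ with $1\le d\le k\le\infty$. Then $J$ is conservative, and the following hold.
\begin{enumerate}
\item For $j=1,\dots,n$, the points at which $J$ is semismooth along no subspace of codimension less than $j$ form a set of Hausdorff dimension at most
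$$n-j+\frac{jd}{k}.$$
The case $j=1$ bounds the set of all points where semismoothness fails.
\item For all such $n,d,k$, one directionally differentiable function \eqref{eqn:value} attains all $n$ bounds, and no other conservative field for it does better.
\item For $n=2$, $d=1$ and a suitable fixed $h$, the set of $C^\infty$ data for which $\partial_C f$ is semismooth is not analytic in the sense of descriptive set theory.
\end{enumerate}
\end{theorem}

In short, strata of codimension $j$ give way to sets of codimension $j(1-d/k)$, and semismoothness can fail on all of them. Even for $C^\infty$ data, the partition of \cite{DD} may fail to exist, although countably many manifolds are allowed. By the third statement, no Borel condition on the data can be added to conservativity to obtain a characterization of semismoothness.

The closest results on value functions are due to Pauwels \cite{Pau} and to Bolte, Pauwels and Traor\'e \cite{BPT}. They prove conservativity of envelope formulas for definable data, and show that it can fail for path differentiable objectives. Conservativity plays only a supporting role here, and we claim no priority for it. Our contribution is the three numbered statements. When $h$ is $C^1$, the function $f$ is semiconcave, and its singular sets have the classical dimensions $n-j$ \cite{AAC}. We know of no earlier sharp bound for nonsmooth $h$.

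Several ideas in the proofs are borrowed. Following Yomdin \cite{Yom}, we replace $G$ by Taylor polynomials on small cubes, and then apply the quasiconvex decomposition of Kurdyka and Parusi\'nski \cite{KP}. A direct count would now give $n-j+(j+1)d/k$. To reach the right exponent, we prove an error-tolerant analogue, for transversal vertices, of Sharir's bound on lower envelopes \cite{Sha}. The examples use nested cubes in the manner of Whitney \cite{Whi}. The third statement is modeled on Mazurkiewicz's theorem that the differentiable functions do not form a Borel set \cite{Maz}.

\section{Notation and preliminaries}
This section fixes terminology and states the outside results on which the proofs depend.

\subsection{Variational analysis}
We write $\partial_C f$ for the Clarke subdifferential and $N_Q(y)$ for the normal cone to a convex set $Q$. If $h$ is locally Lipschitz, $G$ is $C^1$, and $y$ minimizes $h\circ G$ over a closed convex set $Q$, then Fermat's rule and the chain rule \cite[\S\S2.3--2.4]{Cla} give
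\begin{equation}\label{eqn:fermat}
-\nabla G(y)^{\top}v\in N_Q(y)\qquad\text{for some }v\in\partial_C h(G(y)).
\end{equation}

A \emph{field} is a locally bounded map $J\colon\R^n\too\R^n$ with closed graph and nonempty values. It is \emph{conservative} for a locally Lipschitz function $f$ if the chain rule of the introduction holds. In that case $J=\{\nabla f\}$ almost everywhere, and $\partial_C f$ is conservative as well \cite[Theorem 1, Corollary 1]{BP}. In particular, $\nabla f(x)\in J(x)$ whenever $f$ is $C^1$ near $x$.

A field $J$ is \emph{semismooth at $x$ in direction $u$} if
\begin{equation}\label{eqn:ss}
\lim_{t\searrow0,\ u'\to u}\ \sup_{\zeta\in J(x+tu')}\left|\frac{f(x+tu')-f(x)}{t}-\ip{\zeta}{u'}\right|=0.
\end{equation}
The \emph{defect} $\defect_J(x)$ is the least codimension of a subspace all of whose vectors satisfy \eqref{eqn:ss}. Since the unit sphere is compact, $J$ is semismooth at $x$ if and only if $\defect_J(x)=0$. These definitions do not require $f$ to be directionally differentiable, but all of our examples are. We let $\dim J(x)$ denote the dimension of the affine hull of $J(x)$.

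\begin{lemma}[Defect]\label{lem:defect}
Let $J$ be conservative for $f$. If $\ip{J(x)}{u}$ is a singleton, then \eqref{eqn:ss} holds. Consequently, $\defect_J(x)\le\dim J(x)$.
\end{lemma}
\begin{proof}
Let $\ip{J(x)}{u}=\{c\}$. Since $J$ is locally bounded with closed graph, the sets $\ip{J(x')}{u'}$ converge to $\{c\}$ as $(x',u')\to(x,u)$. Integrating the chain rule over the segment $[x,x+tu']$ shows that the difference quotient in \eqref{eqn:ss} also tends to $c$. The directions $u$ in question form a subspace of codimension $\dim J(x)$.
\end{proof}

Finally, an \emph{$\epsilon$-affine function} is a function $\ell$ together with a vector $\xi$, called its \emph{slope}, such that $\ell-\ip{\xi}{\cdot}$ is $\epsilon$-Lipschitz.

\subsection{Semialgebraic geometry}
We need two facts. The first is from \cite{DDKL}.

\begin{theorem}[Chain rule]\label{thm:chain}
If $h$ is semialgebraic and locally Lipschitz, then $\partial_C h$ is a semialgebraic conservative field for $h$.
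\end{theorem}

Call a set \emph{$\kappa$-quasiconvex} if any two of its points $z,z'$ are joined within the set by a Lipschitz path of length at most $\kappa\|z-z'\|$. The second fact is from \cite[\S1]{KP}.

\begin{theorem}[Quasiconvex decomposition]\label{thm:qc}
For every semialgebraic set $S\subset\R^a\times\R^b$ there are constants $\kappa$ and $K_0$ such that each fiber $\{z:(t,z)\in S\}$ is a union of at most $K_0$ sets that are $\kappa$-quasiconvex.
\end{theorem}

\subsection{Dimension and analytic sets}
We write $\dim_H$ for Hausdorff dimension. We use the mass distribution principle and the inequality $\dim_H(A\times B)\ge\dim_H A+\dim_H B$ \cite[Chapters 4 and 7]{Fal}.

A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of a product with another Polish space. Continuous preimages of analytic sets are analytic. A \emph{tree} is a set of finite sequences of nonnegative integers that is closed under taking prefixes. The trees form a Polish space in the product topology, and those without an infinite branch form a set that is not analytic \cite[Theorem 27.1 and \S32.B]{Kec}.

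\section{Main results}
Set $Y=[0,1]^d$ and $\varphi=h\circ G$, so that $f(x)=\min_{y\in Y}\varphi(x,y)$.

\begin{assumption}\label{ass:main}
The data satisfy the following.
\begin{enumerate}
\item {\bf (Outer function)} $h\colon\R^m\to\R$ is semialgebraic and locally Lipschitz.
\item {\bf (Inner map)} $G\colon\R^n\times\R^d\to\R^m$ is $C^k$, where $d\ge1$ and $k\in\{d,d+1,\dots,\infty\}$.
\end{enumerate}
\end{assumption}

When $k=\infty$, we read $d/k$ as zero. For a closed cube $Q\subset Y$, a triple $(x,y,v)$ is \emph{$Q$-stationary} if
$$y\in Q,\qquad v\in\partial_C h(G(x,y)),\qquad -\nabla_yG(x,y)^{\top}v\in N_Q(y).$$
Its \emph{gradient} is $\zeta=\nabla_xG(x,y)^{\top}v$. The envelope field is
$$J(x)=\{\nabla_xG(x,y)^{\top}v:\ (x,y,v)\text{ is $Y$-stationary and }\varphi(x,y)=f(x)\}.$$
The function $f$ is locally Lipschitz. The values of $J$ are nonempty by \eqref{eqn:fermat}, and compactness of $Y$ shows that $J$ is locally bounded with closed graph.

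\subsection{Upper bounds}
The claims of this subsection are local in $x$. We may therefore replace $G(x,y)$ by $G(\chi(x)x,y)$, where $\chi$ is a smooth compactly supported function equal to one on a large ball. Then there is a cube $X=[-A,A]^n$, with $A$ an integer, such that $G(x,y)$ does not depend on $x$ when $x$ lies outside a compact subset of the interior of $X$. We may also take $k$ finite, since the case $k=\infty$ follows by letting $k$ grow.

Fix $L\ge1$ such that the functions $\varphi(\cdot,y)$, $y\in Y$, are $L$-Lipschitz and all stationary triples have $\|\zeta\|\le L-1$. The number $\rho$ will always be the reciprocal of a positive integer, and $\cQ_\rho$ denotes the subdivision of $Y$ into $\rho^{-d}$ closed cubes of side $\rho$.

We first show that the stationary values over one small cube lie very close to boundedly many almost affine graphs.

\begin{lemma}[Covering]\label{lem:cover}
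For every $\epsilon\in(0,1]$ there are an integer $K$ and a function $\delta(\rho)=o(\rho^k)$ with the following property. For all small $\rho$ and all $Q\in\cQ_\rho$, there is a list $\cL_Q$ of at most $K$ functions, each $\epsilon$-affine with slope of norm at most $L$, such that every $Q$-stationary triple satisfies
\begin{equation}\label{eqn:cover}
|\varphi(x,y)-\ell(x)|\le\delta(\rho)\qquad\text{and}\qquad\|\zeta-\xi\|\le\epsilon
\end{equation}
for some $(\ell,\xi)\in\cL_Q$.
\end{lemma}
\begin{proof}
Fix a small $\theta\in(0,\epsilon]$. The constants in $O(\cdot)$ below do not depend on $\theta$, $\rho$ or $Q$. We attach labels to the $Q$-stationary triples with $x\in X$. The number of possible labels will depend on $\theta$, but not on $\rho$ or $Q$. For two triples $(x,y,v)$ and $(x',y',v')$, write $\Delta x=x'-x$, and similarly for other quantities.

The first label is a point $\xi$ of a fixed finite $\theta$-net of the ball of radius $L$, chosen with $\|\zeta-\xi\|\le\theta$.

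\smallskip
\noindent{\em Distant pairs:}
The sets $W(v_0,\theta)=\{w:\dist(v_0,\partial_Ch(w))\le\theta\}$ are the fibers of one semialgebraic set. Split them by Theorem~\ref{thm:qc}. Integrating the chain rule of Theorem~\ref{thm:chain} along a short path gives, for $w,w'$ in the same piece,
\begin{equation}\label{eqn:twopoint}
|h(w')-h(w)-\ip{v_0}{w'-w}|\le\kappa\theta\|w'-w\|.
\end{equation}
The vectors $v$ of our triples lie in a fixed ball. Label a triple by a point $v_0$ of a finite $\theta$-net of that ball with $\|v-v_0\|\le\theta$, and by a piece of $W(v_0,\theta)$ containing $G(x,y)$. Next, cover $X$ by finitely many cubes on each of which $\nabla_xG(\cdot,y)$ varies by at most $\theta$ for every $y\in Y$. Label the triple by one of these cubes containing $x$.

For two triples with the same labels,
$$\Delta G=\nabla_xG(x,y)\Delta x+O(\theta\|\Delta x\|+\rho).$$
Together with \eqref{eqn:twopoint}, this yields $\Delta\varphi=\ip{\xi}{\Delta x}+O(\theta\|\Delta x\|+\rho)$. Hence
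\begin{equation}\label{eqn:far}
\Delta\varphi=\ip{\xi}{\Delta x}+O(\theta\|\Delta x\|)\qquad\text{if }\|\Delta x\|\ge\rho/\theta.
\end{equation}

\smallskip
\noindent{\em Nearby pairs:}
Subdivide $X$ into cubes of side $\rho$, and assign to each triple one such cube $X'$ containing $x$. Color these cubes periodically with $(\lceil1/\theta\rceil+1)^n$ colors, so that distinct cubes of one color are at least $\rho/\theta$ apart. Label the triple by the color of $X'$, and by the face $\cF$ of $Q$ whose relative interior contains $y$. Let $\Pi$ be the orthogonal projection onto the subspace parallel to $\cF$. Stationarity implies $\Pi\nabla_yG(x,y)^{\top}v=0$.

Let $P$ be the Taylor polynomial of $G$ of order $k$ at the center of $X'\times Q$. There is a positive number $\sigma=\sigma(\rho)=o(\rho^{k-1})$, independent of $X'$ and $Q$, such that
$$\|G-P\|\le\sigma\rho\qquad\text{and}\qquad\|\nabla G-\nabla P\|\le\sigma\qquad\text{on }X'\times Q.$$
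Take $\rho$ so small that $\sigma\le\theta$, and let $L_0$ bound the vectors $v$. Let $S$ be the set of points $(\theta x,\sigma y,z)$ with $x\in X'$, $y\in\cF$ and $\|z\|\le\sigma\rho$ for which some $v\in\partial_Ch(P(x,y)+z)$ satisfies
\begin{equation}\label{eqn:near_stat}
\|v\|\le L_0,\qquad\|\Pi\nabla_yP(x,y)^{\top}v\|\le L_0\sigma,\qquad\|\nabla_xP(x,y)^{\top}v-\xi\|\le(L_0+1)\theta.
\end{equation}
Our triple gives a point of $S$, with $z=G(x,y)-P(x,y)$. All the sets $S$ are fibers of a single semialgebraic set, whose parameters are $\theta,\sigma,\rho,\xi,X',\cF$ and the coefficients of $P$. Split them by Theorem~\ref{thm:qc}. The last label is the index of a piece containing this point.

Suppose two triples have the same labels and the same cube $X'$. Their points are joined in $S$ by a Lipschitz path $(\theta x(t),\sigma y(t),z(t))$ of length $O(\theta\|\Delta x\|+\sigma\rho)$. Put $w(t)=P(x(t),y(t))+z(t)$. Since $\dot y$ is parallel to $\cF$, Theorem~\ref{thm:chain} and \eqref{eqn:near_stat} give
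$$\left|\tfrac{d}{dt}h(w)-\ip{\xi}{\dot x}\right|\le(L_0+1)\big(\theta\|\dot x\|+\sigma\|\dot y\|+\|\dot z\|\big)\qquad\text{for a.e. }t.$$
At the two endpoints, $h(w)$ equals $\varphi$. Integration therefore yields
\begin{equation}\label{eqn:near}
\Delta\varphi=\ip{\xi}{\Delta x}+O(\theta\|\Delta x\|+\sigma\rho).
\end{equation}

\smallskip
\noindent{\em Conclusion:}
By the coloring, any two triples with the same labels fall under \eqref{eqn:far} or \eqref{eqn:near}. Choosing $\theta$ small enough, we obtain
$$|\Delta\varphi-\ip{\xi}{\Delta x}|\le\epsilon\|\Delta x\|+\delta(\rho),\qquad\text{where }\delta(\rho)=O(\sigma\rho)=o(\rho^k).$$
For each nonempty class of equally labeled triples, set
$$\ell(x)=\inf\big\{\varphi(x',y')+\ip{\xi}{x-x'}+\epsilon\|x-x'\|:\ (x',y',v')\text{ in the class}\big\}.$$
This function is $\epsilon$-affine with slope $\xi$, and $\varphi(x,y)-\delta(\rho)\le\ell(x)\le\varphi(x,y)$ on the class.

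It remains to treat $x\notin X$. Let $\bar x$ be a corner of $X$. If $(x,y,v)$ is $Q$-stationary, then so is $(\bar x,y,v)$, with the same value and with gradient zero. So it suffices to add the constants $\ell(\bar x)$, with slope zero, to the list.
\end{proof}

Since $N_Y(y)\subset N_Q(y)$ for $y\in Q$, every $\zeta\in J(x)$ is the gradient of a $Q$-stationary triple with $\varphi(x,y)=f(x)$, for some $Q\in\cQ_\rho$. Conservativity follows quickly.

\begin{corollary}[Conservativity]\label{cor:cons}
Under Assumption~\ref{ass:main}, the fields $J$ and $\partial_Cf$ are conservative for $f$.
\end{corollary}
\begin{proof}
Fix an absolutely continuous curve $\gamma$ and put $\psi=f\circ\gamma$. Consider the times $t$ at which $\gamma$ and $\psi$ are differentiable and $\dot\psi(t)\ne\ip{\zeta_t}{\dot\gamma(t)}$ for some $\zeta_t\in J(\gamma(t))$. By the definition of the derivative, these times are covered by countably many sets $B$, each with an integer $a\ge1$ such that
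$$|\psi(t')-\psi(t)-\ip{\zeta_t}{\gamma(t')-\gamma(t)}|\ge|t'-t|/a,\qquad\|\gamma(t')-\gamma(t)\|\le a|t'-t|$$
for all $t,t'\in B$. Apply Lemma~\ref{lem:cover} with $\epsilon=1/(4a^2)$. Each $t\in B$ is served in \eqref{eqn:cover} by one of at most $K\rho^{-d}$ functions. If $t$ and $t'$ are served by the same one, then
$$|t'-t|/a\le2\epsilon a|t'-t|+2\delta(\rho),$$
so $|t'-t|\le4a\delta(\rho)$. The outer measure of $B$ is thus at most $4aK\rho^{-d}\delta(\rho)=o(\rho^{k-d})$. Letting $\rho\to0$ shows that $B$ is null.
\end{proof}

We next count the corners of a lower envelope. An \emph{$(L,\epsilon,K,\delta)$-system} on a Euclidean space consists of $L$-Lipschitz functions $g_1,\dots,g_M$ and lists $\cL_1,\dots,\cL_M$. Each list holds at most $K$ functions, all $\epsilon$-affine with slope of norm at most $L$. We require that for every $i$ and $x$, some $\ell\in\cL_i$ satisfies $|g_i(x)-\ell(x)|\le\delta$.

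Put $g=\min_ig_i$. A vector $\xi$ is \emph{active} at $x$ if, for some $i$ and some $(\ell,\xi)\in\cL_i$,
$$g_i(x)\le g(x)+\delta\qquad\text{and}\qquad|g_i(x)-\ell(x)|\le\delta.$$
The point $x$ is an \emph{$\eta$-vertex} if for every unit vector $u$ there are active vectors $\xi,\xi'$ with $\ip{\xi'-\xi}{u}\ge\eta$.

A vertex in dimension $j$ involves $j+1$ slopes, which suggests up to $M^{j+1}$ vertices. The following lemma saves a factor of $M$, up to logarithms.

\begin{lemma}[Vertices]\label{lem:vertex}
For all $j\ge0$, $L\ge1$ and $\eta\in(0,1]$, there is $\epsilon>0$ with the following property. For all $K$ and $R$ there is $C$ such that, in any $(L,\epsilon,K,\delta)$-system of $M$ functions on $\R^j$, the $\eta$-vertices of norm at most $R$ can be covered by
$$C\,M^j\log^j(3+1/\delta)$$
balls of radius $\delta$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Set
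$$\beta=\eta/8,\qquad c=\beta/(48L),\qquad\lambda=\log(3+1/\delta).$$
Choose $\epsilon\le\beta/4$ so small that $\epsilon'=2\epsilon+4L\epsilon/\beta$ is admissible for $(j-1,2L,\eta)$. Below, ``vertex'' means an $\eta$-vertex of norm at most $R$, and $C$ denotes constants independent of $M$, $\delta$ and the system.

Suppose that $(\ell,\xi)$ and $(\ell',\xi')$ belong to the \emph{same} list and that $\|\xi-\xi'\|\ge\beta$. We call $\Gamma=\{\ell=\ell'\}$ a \emph{wall}. There are at most $MK^2$ walls. The function $\ell-\ell'$ increases at rate at least $\beta-2\epsilon\ge\beta/2$ in the direction $\nu=(\xi-\xi')/\|\xi-\xi'\|$. Hence
\begin{equation}\label{eqn:wall}
\dist(x,\Gamma)\le\tfrac{2}{\beta}|\ell(x)-\ell'(x)|\qquad\text{for all }x,
\end{equation}
and $\Gamma$ is the image of a map $\Phi(z)=z+a(z)\nu$ defined on $\nu^\perp$. Comparing two points of $\Gamma$ gives $\beta|\Delta a|\le2\epsilon(\|\Delta z\|+|\Delta a|)$, so $a$ is Lipschitz with constant $4\epsilon/\beta\le1$. Let $r(x)$ be the minimum of $1$ and the distances from $x$ to all walls.

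\smallskip
\noindent{\em Vertices near walls:}
We claim that for $s\ge\delta$, the vertices with $r(x)\le s$ can be covered by $CM^j\lambda^{j-1}$ balls of radius $cs$. This is clear if $s\ge1$, so let $s<1$ and fix a wall.

The functions $g_i\circ\Phi$ are $2L$-Lipschitz. For each listed $(\ell,\xi)$, the function $\ell\circ\Phi$ is $\epsilon'$-affine, and its slope is the projection of $\xi$ onto $\nu^\perp$. We regard these data as a $(2L,\epsilon',K,4Ls)$-system on $\nu^\perp$. Suppose that $x$ is a vertex with $\|x-\Phi(z)\|\le s$, and that $\xi$ is active at $x$ through $i$ and $\ell$. Then
$$g_i(\Phi(z))\le g(\Phi(z))+\delta+2Ls,\qquad|g_i(\Phi(z))-\ell(\Phi(z))|\le\delta+3Ls.$$
So the projection of $\xi$ is active at $z$ in the new system. Thus $z$ is an $\eta$-vertex of that system, and $\|z\|\le R+1$.

By induction, these points $z$ lie in $CM^{j-1}\lambda^{j-1}$ balls of radius $4Ls$. The corresponding points $x$ lie in equally many balls of radius $9Ls$. Covering these by balls of radius $cs$, and summing over the walls, proves the claim.

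\smallskip
\noindent{\em An upper estimate away from walls:}
Suppose that $s\ge32\delta/\beta$, $r(x)>s/2$ and $\|x'-x\|\le2cs$. We claim that every $\xi$ active at $x$ satisfies
\begin{equation}\label{eqn:upper}
g(x')\le g(x)+\ip{\xi}{x'-x}+(\beta+\epsilon)\|x'-x\|+(2K+1)\delta.
\end{equation}
Let $\xi$ be active through $i$ and $\ell$. The closed sets $Z_{\ell'}=\{|g_i-\ell'|\le\delta\}$, for $(\ell',\xi')\in\cL_i$, cover the segment $[x,x']$. If $Z_{\ell'}$ meets the segment, then
$$\tfrac2\beta|\ell(x)-\ell'(x)|\le\tfrac2\beta\big(2\delta+3L\|x'-x\|\big)\le\tfrac s8+\tfrac s4<r(x).$$
By \eqref{eqn:wall}, the pair $\ell,\ell'$ cannot define a wall, and so $\|\xi'-\xi\|<\beta$.

Now start at $x$ and repeatedly jump to the farthest point of the segment that shares a set $Z_{\ell'}$ with the current point. Each jump makes progress, because the sets are closed and finitely many. No set is used twice, so we reach $x'$ in at most $K$ jumps. A jump by a vector $b$ changes $g_i$ by at most $\ip{\xi}{b}+(\beta+\epsilon)\|b\|+2\delta$. Summing, and using $g(x')\le g_i(x')$ and $g_i(x)\le g(x)+\delta$, gives \eqref{eqn:upper}.

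\smallskip
\noindent{\em Counting by scales:}
Partition the ball of radius $L$ into finitely many cells of diameter at most $\beta$. The \emph{type} of a vertex is the set of cells that contain one of its active vectors. Put $s_l=2^l\cdot16\delta/\beta$. Since $cs_0\le\delta$, the first claim takes care of the vertices with $r(x)\le s_0$. Every other vertex satisfies $s_l/2<r(x)\le s_l$ for one of at most $C\lambda$ integers $l\ge1$.

Fix such an $l$, and cover these vertices by $CM^j\lambda^{j-1}$ balls of radius $cs_l$. Let $x\ne x'$ be two of them, of the same type and in the same ball. Put $u=(x'-x)/\|x'-x\|$. Since $x$ is a vertex and the types agree, there are $\xi$ active at $x$ and $\xi'$ active at $x'$ with $\ip{\xi'-\xi}{u}\ge\eta-\beta$. Add \eqref{eqn:upper} for $(x,x',\xi)$ to \eqref{eqn:upper} for $(x',x,\xi')$. The result is
$$(\eta-3\beta-2\epsilon)\|x'-x\|\le2(2K+1)\delta,$$
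and the coefficient on the left exceeds $\eta/2$. So the vertices of one type in one ball have diameter at most $C\delta$. Summing over types, balls and scales completes the induction.
\end{proof}

The two lemmas combine to give the upper bound.

\begin{theorem}[Size of the gap]\label{thm:upper}
Under Assumption~\ref{ass:main}, for $j=1,\dots,n$ we have
$$\dim_H\{x:\defect_J(x)\ge j\}\ \le\ \dim_H\{x:\dim J(x)\ge j\}\ \le\ n-j+\frac{jd}{k}.$$
\end{theorem}
\begin{proof}
The first inequality follows from Corollary~\ref{cor:cons} and Lemma~\ref{lem:defect}.

Suppose that $\dim J(x)\ge j$. Then the projection of $J(x)$ onto some $j$-dimensional coordinate subspace $E$ affinely spans $E$. Hence, for some rational $\eta\in(0,1]$,
\begin{equation}\label{eqn:width}
\max_{\zeta,\zeta'\in J(x)}\ip{\zeta'-\zeta}{u}\ge2\eta\qquad\text{for all unit vectors }u\in E.
\end{equation}
It therefore suffices to fix $E$, $\eta$ and $R$, and to bound the dimension of the set $\Sigma$ of points that satisfy \eqref{eqn:width} and $\|x\|\le R$.

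Take $\epsilon\le\eta/2$ admissible in Lemma~\ref{lem:vertex} for $(j,L,\eta)$, and then take $K$ from Lemma~\ref{lem:cover}. Let $\rho$ be small and set $\delta=\rho^k\ge\delta(\rho)$. For $Q\in\cQ_\rho$, define $g_Q(x)=\min_{y\in Q}\varphi(x,y)$. By \eqref{eqn:fermat}, each value $g_Q(x)$ comes from a $Q$-stationary triple. So the functions $g_Q$ and the lists $\cL_Q$ form an $(L,\epsilon,K,\delta)$-system with $M=\rho^{-d}$ and $\min_Qg_Q=f$. Moreover, each $\zeta\in J(x)$ is within $\epsilon$ of a vector that is active at $x$.

Choose a $\delta$-net of at most $C\delta^{j-n}$ points $\bar x$ in the ball of radius $R$ in $E^\perp$. Restrict the system to a slice $\bar x+E$, project the slopes onto $E$, and enlarge the tolerance to $4L\delta$. Suppose that $x\in\Sigma$ lies within $\delta$ of this slice, and let $z$ be its projection onto $E$. As in the proof of Lemma~\ref{lem:vertex}, vectors active at $x$ project to vectors active at $z$. By \eqref{eqn:width}, the point $z$ is an $\eta$-vertex.

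Applying Lemma~\ref{lem:vertex} to every slice, we cover $\Sigma$ by at most
$$C\,\delta^{j-n}\rho^{-jd}\log^j(3+1/\delta)=C\,\delta^{-(n-j+jd/k)}\log^j(3+1/\delta)$$
balls of radius $(4L+1)\delta$, where $C$ does not depend on $\rho$. Letting $\rho\to0$ finishes the proof.
\end{proof}

\subsection{Lower bounds}
Both examples place small dents in the zero function. Put $b=2^d$, and let $\cW$ be the set of finite words in the alphabet $\{0,\dots,b-1\}$. We write $|w|$ for the length of a word $w$, and $w^-$ for $w$ with its last letter removed. For $l\ge1$, define
$$\lambda_l=2^{-kl}l^{-2k-2}\quad\text{if }k<\infty,\qquad\lambda_l=2^{-dl^2}\quad\text{if }k=\infty.$$
Since $k\ge d$, we have $\lambda_{l+1}<\lambda_l/b$. Hence $\tau_l:=(b-1)\sum_{i>l}\lambda_i$ satisfies $\tau_l<\lambda_l$ for $l\ge1$.

For a finite or infinite word $w$, put $z_w=\sum_iw_i\lambda_i$. The points $z_w$ with $|w|=l$ are $\lambda_l$-separated. So the intervals $I_w=[z_w,z_w+\tau_{|w|}]$ of a given level are disjoint, and $I_w\subset I_{w^-}$. They define the Cantor set
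$$\cC=\{z_\alpha:\alpha\text{ an infinite word}\}\subset[0,\infty).$$
Give each $I_w$ the mass $b^{-|w|}$. A set with diameter in $[\lambda_{l+1},\lambda_l)$ meets at most two intervals of level $l$. If $k<\infty$, its mass is therefore at most $2b^{-l}\le C_s\lambda_{l+1}^s$ for every $s<d/k$. The mass distribution principle gives
\begin{equation}\label{eqn:dimC}
\dim_H\cC\ge d/k.
\end{equation}

\begin{lemma}[Placing dents]\label{lem:dents}
Let $c_w\in\R^a$ and $\bar\mu_w>0$ be given for $w\in\cW$, with $\|c_w-c_{w^-}\|=O(\lambda_{|w|})$. Then there are numbers $\mu_w\in(0,\bar\mu_w]$, a $C^k$ map $p\colon\R^d\to\R^a$, and functions $q_T\in C^\infty(\R^d)$ depending continuously on $T\subset\cW$ in the product topology, such that
\begin{equation}\label{eqn:dents}
\min_{y\in Y}\ \min\{0,\ \psi(p(y))+q_T(y)\}=\inf\big(\{0\}\cup\{\psi(c_w)-\mu_w:w\in T\}\big)
\end{equation}
for every $T$ and every continuous function $\psi\ge0$ on $\R^a$.
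\end{lemma}
\begin{proof}
Put $r_l=2^{-l-1}(1+\frac1{l+1})$ and $Q_\emptyset=Y$. Given a cube $Q_w$ of side $r_l$, where $l=|w|$, cut it into $b$ cells of side $r_l/2$. Let $Q_{wi}$ be the cube of side $r_{l+1}$ concentric with the $i$th cell. The margin between this cube and the boundary of its cell is $2^{-l-3}/((l+1)(l+2))$.

For each nonempty word $w$, we may thus choose a smooth function $\chi_w$ that equals one on $Q_w$, is supported in the interior of the corresponding cell, and satisfies $\|\chi_w\|_{C^s}\le C_s(2^{|w|}|w|^2)^s$ for all $s$. Set
$$p=c_\emptyset+\sum_{w\ne\emptyset}(c_w-c_{w^-})\chi_w.$$
The supports at each level are disjoint, and $\sum_l\lambda_l(2^ll^2)^s<\infty$ for every integer $s\le k$. Hence $p$ is $C^k$.

Remove from $Q_w$ the supports of the functions $\chi_{wi}$. On what remains, the sum telescopes to $p=c_w$. These remainders are pairwise disjoint and have nonempty interiors. Choose smooth functions $\omega_w\ge0$ supported in these interiors, with $\max\omega_w=1$. Choose $\mu_w\in(0,\bar\mu_w]$ so small that $\sum_w\mu_w\|\omega_w\|_{C^{|w|}}<\infty$, and set $q_T=-\sum_{w\in T}\mu_w\omega_w$. This series converges in every $C^s$ norm uniformly in $T$, which gives smoothness and continuity in $T$.

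Where $q_T(y)=0$, the inner minimum in \eqref{eqn:dents} is zero. Elsewhere, $p(y)=c_w$ and $q_T(y)\ge-\mu_w$ for some $w\in T$, and equality is attained for each $w\in T$. This proves \eqref{eqn:dents}.
\end{proof}

We now show that none of the exponents in Theorem~\ref{thm:upper} can be lowered.

\begin{theorem}[Sharpness]\label{thm:sharp}
For all $n,d\ge1$ and $k\in\{d,d+1,\dots,\infty\}$, there are data satisfying Assumption~\ref{ass:main}, with $h$ piecewise linear, such that $f$ is directionally differentiable and every conservative field $J'$ for $f$ satisfies
$$\{x:\defect_{J'}(x)\ge j\}\ \supset\ \cC^j\times(-\infty,0)^{n-j}\qquad\text{for }j=1,\dots,n.$$
The set on the right has Hausdorff dimension at least $n-j+jd/k$. In particular, both inequalities in Theorem~\ref{thm:upper} are equalities for every $j$.
\end{theorem}
\begin{proof}
Let $c_w$ be the midpoint of the gap between $I_{w0}$ and $I_{w1}$, and let $\gamma_w$ be the length of that gap. Then $|c_w-c_{w^-}|\le\tau_{|w|-1}\le b\lambda_{|w|}$. Apply Lemma~\ref{lem:dents} with $\bar\mu_w=\gamma_w/(4|w|+4)$ and $T=\cW$, and define
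$$G(x,y)=(x,p(y),q_T(y)),\qquad h(x,p,q)=\min\Big\{0,\ \min_{1\le i\le n}|x_i-p|+q\Big\}.$$
By \eqref{eqn:dents},
$$f(x)=\min_{1\le i\le n}\Lambda(x_i),\qquad\text{where}\quad\Lambda(s)=\inf_{w\in\cW}\min\{0,|s-c_w|-\mu_w\}.$$
The function $\Lambda$ has one V-shaped dent in the middle half of each chosen gap, and vanishes elsewhere. So it is piecewise affine near each point outside $\cC$. If $s\in\cC$ and $s'$ lies in the dent of $w$, then $|s'-s|\ge\gamma_w/4$, and hence $|\Lambda(s')|\le|s'-s|/(|w|+1)$. It follows that $\Lambda$ has derivative zero at every point of $\cC$. Thus $\Lambda$, and with it $f$, is directionally differentiable.

Fix $x\in\cC^j\times(-\infty,0)^{n-j}$. Then $f(x)=0$ and $f(x')=o(\|x'-x\|)$. Any subspace of codimension less than $j$ contains a vector $u$ with $u_i\ne0$ for some $i\le j$. Write $x_i=z_\alpha$. Along the prefixes $w$ of $\alpha$, the points $c_w$ converge to $x_i$ and differ from it. After replacing $u$ by $-u$ if necessary, infinitely many of these prefixes satisfy $(c_w-x_i)u_i>0$.

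For such a prefix, put
$$x_i'=c_w+\mu_w/2,\qquad t=(x_i'-x_i)/u_i>0.$$
For $l\ne i$, let $x_l'$ be a zero of $\Lambda$ nearest to $x_l+tu_l$. It lies at distance $|\Lambda(x_l+tu_l)|=o(t)$ from that point. Hence $x'=x+tu'$, where $t\searrow0$ and $u'\to u$ as $|w|\to\infty$.

We have $\Lambda(x_i')<0=\Lambda(x_l')$ for all $l\ne i$. So $f$ is affine near $x'$, and its gradient is the $i$th coordinate vector. This vector belongs to $J'(x')$, and the corresponding error in \eqref{eqn:ss} tends to $|u_i|>0$. Therefore $\defect_{J'}(x)\ge j$. The dimension estimate follows from \eqref{eqn:dimC} and the product inequality.
\end{proof}

The nonlinear derivatives $D(x,u)$ allowed in \cite{DD} do not help. If $D$ is conservative, then $D(\cdot,\pm u')$ gives the true directional derivative at almost every point of the segment from $x$ through $x'$. Moving $x'$ slightly along this segment, we see that both semismoothness conditions of \cite{DD} fail at $x$.

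The same example rules out a stratified description, even when $k=\infty$.

\begin{corollary}[No countable partition]
Let $f$ be the function of Theorem~\ref{thm:sharp}, and let $J'$ be any conservative field for it. There is no partition of $\R^n$ into countably many $C^1$ manifolds $\mathcal M$ such that $\ip{J'(x)}{u}$ is a singleton whenever $x\in\mathcal M$ and $u$ is tangent to $\mathcal M$ at $x$.
\end{corollary}
\begin{proof}
Every point of $\cC^n$ has defect $n$. By Lemma~\ref{lem:defect}, it would have to lie in a manifold of dimension zero. Such manifolds are countable, while $\cC^n$ is not.
\end{proof}

One may still hope for some other test that picks out the semismooth value functions among the conservative ones. Our last result excludes every test that asks for a witness, from any Polish space, satisfying a Borel condition together with the data.

\begin{theorem}[No Borel criterion]\label{thm:borel}
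Let $n=2$ and $d=1$. For $(p,q)\in C^\infty(\R,\R^2\times\R)$, consider the value function
$$f(x)=\min_{y\in[0,1]}\ \min\big\{0,\ (x_1-p_1(y))^2+|x_2-p_2(y)|+q(y)\big\}.$$
Then $\partial_Cf$ is conservative for every $(p,q)$, but the set of $(p,q)$ for which it is semismooth at every point is not analytic. The same holds if we also require $f$ to be directionally differentiable.
\end{theorem}
\begin{proof}
Conservativity is a case of Corollary~\ref{cor:cons}. For the rest, take $k=\infty$, so that words are binary and $\lambda_l=2^{-l^2}$. For $l\ge1$, we have $\tau_l\le2\lambda_{l+1}\le\lambda_l/4$. Apply Lemma~\ref{lem:dents} with
$$c_w=(z_w,\lambda_{|w|+1}),\qquad\bar\mu_w=\lambda_{|w|+1}^2/64.$$
Let $T$ be a set of nonempty words, and let $f$ be the value function of $(p,q_T)$. Put
$$A_w=\{x:(x_1-z_w)^2+|x_2-\lambda_{|w|+1}|\le\mu_w\}.$$
This set lies in the square with center $c_w$ and half-side $\lambda_{|w|+1}/8$. These squares are disjoint, and they accumulate only at points of $\cC\times\{0\}$. By \eqref{eqn:dents},
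$$f(x)=(x_1-z_w)^2+|x_2-\lambda_{|w|+1}|-\mu_w\qquad\text{for }x\in A_w,\ w\in T,$$
and $f$ vanishes elsewhere.

Near a point outside $\cC\times\{0\}$, the function $f$ is semialgebraic, and hence directionally differentiable and semismooth \cite{BDL}. The formula for $f$ also gives, for all $x'$ and all $\zeta\in\partial_Cf(x')$,
\begin{equation}\label{eqn:groove}
|f(x')|\le|x_2'|^2,\qquad|\zeta_1|\le|x_2'|,\qquad|\zeta_2|\le1.
\end{equation}
In particular, $f$ is differentiable at each point of $\cC\times\{0\}$. We claim that $\partial_Cf$ is semismooth at $x=(z_\alpha,0)$ if and only if only finitely many prefixes of $\alpha$ lie in $T$.

\smallskip
\noindent{\em Finitely many prefixes:}
By \eqref{eqn:groove}, the error $|f(x')-f(x)-\ip{\zeta}{x'-x}|$ is $O(|x_2'|)$ near $x$. It vanishes unless $x'\in A_w$ for some $w\in T$. As such points $x'$ approach $x$, the length $l=|w|$ tends to infinity, so eventually $w$ is not a prefix of $\alpha$. If $i\le l$ is the first place where $w$ and $\alpha$ differ, then
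$$|z_w-z_\alpha|\ge\lambda_i-\tau_i\ge\tfrac34\lambda_l.$$
Hence $\|x'-x\|\ge\lambda_l/2$, while $|x_2'|\le2\lambda_{l+1}=o(\lambda_l)$. Semismoothness at $x$ follows.

\smallskip
\noindent{\em Infinitely many prefixes:}
Let $w\in T$ be a prefix of $\alpha$ of length $l$, and put $x'=c_w+(0,\mu_w/2)$. Then $f$ is smooth near $x'$, with $\nabla f(x')=(0,1)$ and $f(x')<0$. The error is therefore at least $x_2'\ge\lambda_{l+1}$, whereas $\|x'-x\|\le\tau_l+2\lambda_{l+1}\le4\lambda_{l+1}$. Letting $l\to\infty$ shows that semismoothness fails at $x$.

\smallskip
Finally, given a tree $S$, let $T(S)$ consist of the words $0^{s_1}10^{s_2}1\cdots0^{s_r}1$ with $(s_1,\dots,s_r)\in S$ and $r\ge1$. Some infinite word has infinitely many prefixes in $T(S)$ exactly when $S$ has an infinite branch. The map $S\mapsto(p,q_{T(S)})$ is continuous, and all of its values give directionally differentiable functions. By the claim, the preimage of the set of semismooth data is the set of trees without an infinite branch. That set is not analytic, which completes the proof.
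\end{proof}

\end{document}
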